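# A short proof of consistency and compatibility for DAG-Wishart priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** DAG-Wishart distributions are conjugate priors for Gaussian models on directed acyclic graphs (DAGs). Peluso and Consonni (2020) described the resulting posterior ratios inside and outside the Markov equivalence class of the true graph. Their argument relies on the consistency theorem of Cao, Khare and Ghosh and on Chickering's theorem on covered edge reversals. We give a proof that uses neither. Its main step places each regularized residual variance between two chi-squared variables. This yields one expansion of the posterior ratio, valid for all DAGs, with no division into cases. The conclusions are also stronger: the sum of the ratios vanishes, competing graphs may have arbitrarily large parent sets, and the limit inside the class is explicit. The consistency statement is false if read over all orderings of the nodes. We prove it on the space of graphs to which the original argument applies, and over all DAGs under an identifiability condition.

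**MSC2020 subject classifications:** Primary 62F15; secondary 62H22.

**Keywords and phrases:** DAG-Wishart prior, Markov equivalence, posterior ratio consistency, score equivalence.

## Contents

1. Introduction
2. Marginal likelihoods and regularity conditions
3. Posterior ratios under DAG-Wishart priors
4. Examples on the role of the conditions
5. Discussion

Appendix

## 1. Introduction

Bayesian structural learning ranks DAGs by their posterior probabilities. Observational Gaussian data cannot separate Markov equivalent DAGs, so a prior should score such graphs equally while discarding the others as the sample grows. Geiger and Heckerman (2002) constructed priors with the first property. For the larger DAG-Wishart family of Ben-David et al. (2015), Cao, Khare and Ghosh (2019) studied the second, in high dimensions and with a known ordering of the nodes.

The main result of Peluso and Consonni (2020), contained in their Propositions 3.1 and 3.5, joins these questions. It makes three assertions about the posterior ratio of a DAG to the true one:

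- outside the true equivalence class it tends to zero uniformly;
- inside the class it tends to a positive multiple of the prior ratio;
- for compatible shape hyperparameters it equals the prior ratio throughout the class.

The first assertion is deduced from Theorem 4.1 of Cao et al. (2019), where most of the work lies. That proof combines entrywise concentration of the sample covariance, perturbation bounds for inverse submatrices, and five lemmas treating different configurations of candidate and true parent sets. The other two assertions are obtained by computing the effect of a covered edge reversal and applying Chickering (1995). Lee, Lee and Lin (2019) and Zhou and Chang (2023) prove related consistency theorems, but for data-dependent priors, fractional likelihoods and parent sets of capped size.

We derive all three assertions from two short lemmas. The first controls the residual variance of every node given every set of other nodes, even a set larger than the sample. The second is a known invariance property of equivalent DAGs (Studený, 2005), which we prove directly. The only results imported into the main proof are the DAG-Wishart normalizing constant, a chi-squared tail bound, and the fact that equivalent DAGs share their skeleton and immoralities.

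Section 2 fixes notation and assumptions, and Section 3 states the results. The printed statements need some qualifications in order to be true, and Sections 3.1 and 4 give a counterexample for each. Section 5 compares the arguments. The proofs are in the Appendix.

## 2. Marginal likelihoods and regularity conditions

Let $\mathcal D=(V,E)$ be a DAG on $p=p_n\ge2$ nodes. Node $i$ has parent set $pa_i(\mathcal D)$, of size $v_i(\mathcal D)$, and family $fa_i(\mathcal D)=pa_i(\mathcal D)\cup\{i\}$, of size $w_i(\mathcal D)$. We omit $\mathcal D$ when it is clear. A *parent ordering* is one in which every parent is larger than its child. The Markov equivalence class of $\mathcal D$ is $[\mathcal D]$. Its members have the same skeleton and the same immoralities, that is, the same configurations $j\to i\leftarrow k$ with $j,k$ non-adjacent (Verma and Pearl, 1991).

For a positive definite matrix $M$, write $M_A$ for a principal submatrix, with $|M_\emptyset|=1$. The Schur complement is $M_{i|A}=|M_{A\cup\{i\}}|/|M_A|$.

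The rows of the $n\times p$ matrix $Y$ are independent $N_p(0,\Sigma)$ vectors, and $\bar P$ is their joint law. The true DAG $\mathcal D_0=(V,E_0)$ is the support of a Cholesky factor of $\Sigma^{-1}$. Thus
$$y_i=\sum_{j\in pa_i(\mathcal D_0)}\beta_{ij}y_j+\xi_i,$$
with independent errors and non-zero coefficients. Let $d=\max_i w_i(\mathcal D_0)$, let $s$ be the smallest of the $|\beta_{ij}|$, and let the eigenvalues of $\Sigma$ lie in $[\epsilon,1/\epsilon]$. All these quantities may depend on $n$.

Write the precision matrix as $LD^{-1}L^\top$. The DAG-Wishart prior with scale $U$ and shapes $a_i(\mathcal D)$ has density proportional to $\exp\{-\frac12\mathrm{tr}(LD^{-1}L^\top U)\}\prod_iD_{ii}^{-a_i/2}$. It is proper when $b_i:=a_i-v_i-2>0$ for all $i$, and its normalizing constant is (Ben-David et al., 2015)
$$\mathcal Z_{\mathcal D}(U,\boldsymbol a)=\prod_i2^{a_i/2-1}\pi^{v_i/2}\,\Gamma(b_i/2)\,|U_{pa_i}|^{-1/2}\,U_{i|pa_i}^{-b_i/2}.$$
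Put $T=U+Y^\top Y$. The marginal likelihood is $(2\pi)^{-np/2}\mathcal Z_{\mathcal D}(T,\boldsymbol a+n)/\mathcal Z_{\mathcal D}(U,\boldsymbol a)$. Up to a factor free of $\mathcal D$, this is
$$m(Y|\mathcal D)\propto\prod_i\Big(\frac{T_{i|pa_i}}n\Big)^{-n/2}\psi_i(\mathcal D),\tag{1}$$
where, with $\mathrm B$ denoting the beta function,
$$\psi_i(\mathcal D)=\frac1{\mathrm B(n/2,b_i/2)}\Big(\frac{|U_{pa_i}|}{|T_{pa_i}|}\Big)^{1/2}\Big(\frac{U_{i|pa_i}}{T_{i|pa_i}}\Big)^{b_i/2}.\tag{2}$$
Unless stated otherwise, the graph prior is that of Peluso and Consonni (2020): $\pi(\mathcal D)\propto\{q/(1-q)\}^{|E|}$, with $q=e^{-n\eta}$.

Their results are stated under Assumptions 1–5 of Cao et al. (2019). In terms of $x=(\log p/n)^{1/(2+k)}$, for some fixed $k>0$, these read as follows.

1. $x^{k/2}=o(\epsilon^4)$.
2. $d^2x\to0$ and $x^{k/4}\log n\to0$.
3. $\eta=dx$.
4. $d\eta=o(\epsilon s^2)$.
5. The $b_i(\mathcal D)$ are positive and uniformly bounded, and the eigenvalues of $U$ are bounded away from $0$ and $\infty$.

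Let $h(\mathcal D)=|E\,\triangle\,E_0|$, and let $J(\mathcal D)$ be the set of nodes at which the pair $(pa_i,b_i)$ differs between $\mathcal D$ and $\mathcal D_0$. Set
$$\lambda=\sqrt{n\log(np)}\,\log n.$$
We use the following conditions, for a constant $c\geq1$ and all large $n$.

- **(C1)** The eigenvalues of $\Sigma$ and $U$ lie in $[n^{-1/4},n^{1/4}]$, and $1/n\le b_i(\mathcal D)\le c\,w_i(\mathcal D)$.
- **(C2)** $d\lambda=o(n\eta)$ and $d\eta\to0$.
- **(C3)** $\epsilon^2s^2\ge8\eta$.
- **(C4)** $|J(\mathcal D)|\le c\,h(\mathcal D)$.

Assumption 1 gives $\epsilon^{-1}=o(n^{1/8})$. With Assumption 5, this yields (C1) apart from the lower bound on $b_i$. Assumptions 2 and 3 give (C2), because $\lambda/n=O(x^{1+k/2}\log^{3/2}n)=o(x)$. Assumption 4 gives (C3) whenever $d\epsilon$ is bounded away from zero, and in all cases once its $\epsilon$ is corrected to $\epsilon^2$. Condition (C4) holds if the shape at each node is determined by that node and its parents. It also holds for arbitrary shapes if $p$ is bounded.

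Three requirements are therefore absent from the printed assumptions: the square on $\epsilon$, a lower bound on $b_i$, and (C4). Section 4 shows that consistency can fail without any one of them.

## 3. Posterior ratios under DAG-Wishart priors

### 3.1. A three-node example

We first determine over which graphs consistency can be claimed. Let $y_1,y_2$ be standard normal with correlation $1/n$, and let $y_3=y_1+y_2+\xi$, with $\xi$ independent and standard normal. Append independent standard normal coordinates if $p$ is to grow.

For $n\ge3$, no entry of the leading $3\times3$ block of $\Sigma$ or $\Sigma^{-1}$ vanishes. Hence the distribution is faithful to the DAG $\mathcal D_0$ with edges $3\to2$, $3\to1$ and $2\to1$: it has exactly the conditional independencies that this graph encodes. The three coefficients tend to $1/3$, $1/2$ and $-1/2$, so $s$ and $\epsilon$ stay away from zero. Take $U=I$, and either $b_i=1$ or the compatible choice $b_i=w_i$.

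Now let $\mathcal D$ be $1\to3\leftarrow2$, which is not in $[\mathcal D_0]$. The product $\prod_i\Sigma_{i|pa_i}$ equals $1$ for $\mathcal D$ and $1-n^{-2}$ for $\mathcal D_0$. On the leading block $T/n=\Sigma+O_{\bar P}(n^{-1/2})$, so (1) gives
$$\log\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}=n\eta+O_{\bar P}(\sqrt n)\xrightarrow{\bar P}\infty.$$

Thus Assumptions 1–5 do not give consistency over all DAGs, even with faithfulness and bounded parent sets. This is the familiar difficulty of nearly unfaithful distributions (Uhler et al., 2013). The theorem of Cao et al. (2019) avoids it because all their graphs obey one given parent ordering of $\mathcal D_0$. We work with a space containing theirs:
$$\mathcal O=\{\mathcal D:\ \mathcal D\text{ and }\mathcal D_0\text{ have a parent ordering in common}\}.$$

### 3.2. General shape hyperparameters

**Proposition 3.1.** *Assume (C1) and (C2).*

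*i) If (C3) and (C4) also hold, then*
$$\max_{\mathcal D\in\mathcal O\setminus[\mathcal D_0]}\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\le\sum_{\mathcal D\in\mathcal O\setminus\{\mathcal D_0\}}\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\xrightarrow{\bar P}0.$$

*ii) Let $\mathcal D\in[\mathcal D_0]$, with $|J(\mathcal D)|$ bounded or, more generally, $O(1/(d\eta))$. For any graph prior with $\pi(\mathcal D_0)>0$,*
$$\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}=\{1+o_{\bar P}(1)\}\,C_{\mathcal D,\mathcal D_0}\frac{\pi(\mathcal D)}{\pi(\mathcal D_0)},$$
*where*
$$C_{\mathcal D,\mathcal D_0}=\prod_{i\in J(\mathcal D)}\frac{\varphi_i(\mathcal D)}{\varphi_i(\mathcal D_0)},\qquad\varphi_i=\frac1{\Gamma(b_i/2)}\Big(\frac{|U_{pa_i}|}{|\Sigma_{pa_i}|}\Big)^{1/2}\Big(\frac{U_{i|pa_i}}{2\Sigma_{i|pa_i}}\Big)^{b_i/2}.\tag{3}$$

The proof is given in the Appendix.

If the nodes, shapes and matrix blocks in (3) do not vary with $n$, then $C_{\mathcal D,\mathcal D_0}$ is a positive constant. This is part ii) of Proposition 3.1 in Peluso and Consonni (2020), whose proof treats these quantities as fixed.

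Part i) comes from a single expansion. Under (C1), (C2) and (C4), with probability tending to one and uniformly over all DAGs,
$$\log\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}=-\frac n2\sum_i\log\frac{\Sigma_{i|pa_i(\mathcal D)}}{\Sigma_{i|pa_i(\mathcal D_0)}}-n\eta\,(|E|-|E_0|)+o(n\eta)\,h(\mathcal D).\tag{4}$$
Within $\mathcal O$, a false edge costs $n\eta$ through the prior. A missing edge saves $n\eta$ there, but costs at least $2n\eta$ through the first term.

### 3.3. Compatible shape hyperparameters

The compatible prior of Peluso and Consonni (2020) has $a_i=a-p+2v_i+3$ for a scalar $a>p-1$. Equivalently, $b_i=\alpha+w_i$ with $\alpha=a-p$. Their Proposition 3.5 takes $\alpha\ge0$, and Assumption 5 makes $\alpha$ bounded.

**Proposition 3.2.** *Let $b_i=\alpha+w_i$, with $\alpha>-1$.*

*i) For every $n$, $Y$ and $U$, the marginal likelihood is constant on Markov equivalence classes. Within a class, posterior ratios therefore equal prior ratios, whatever the graph prior.*

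*ii) Assume $0\le\alpha=O(1)$ and (C1)–(C3). Let $[\mathcal O]$ be the set of DAGs equivalent to some member of $\mathcal O$. Then*
$$\max_{\mathcal D\in[\mathcal O]\setminus[\mathcal D_0]}\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\xrightarrow{\bar P}0.$$

The proof is given in the Appendix. The original requirement that all parent sets have bounded size is no longer needed.

To reach every DAG, the example of Section 3.1 must be excluded. Following van de Geer and Bühlmann (2013) and Zhou and Chang (2023), we do so by imposing sparsity and signal conditions in every ordering.

**Proposition 3.3.** *Let the true distribution be faithful to $\mathcal D_0$. Assume (C1)–(C3), with $d$ the largest family size and $s$ the smallest absolute non-zero coefficient over the Cholesky factors of $\Sigma^{-1}$ in all orderings. Suppose either that the prior is compatible with $0\le\alpha=O(1)$, or that $pd\log n=o(n\eta)$. Then, over all DAGs,*
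$$\max_{\mathcal D\notin[\mathcal D_0]}\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\xrightarrow{\bar P}0.$$

This complement goes beyond what the original argument gives. Its proof, also in the Appendix, uses a theorem of Chickering (2002) that plays no part in Propositions 3.1 and 3.2.

## 4. Examples on the role of the conditions

Throughout this section $p=n$, $U=I$, $d=2$ and $\eta=2(\log n/n)^{1/4}$. Each example satisfies Assumptions 1–5 with $k=2$. The estimates hold on the event of Lemma A.1 below.

**Example 4.1 (the power of $\epsilon$).** Put $t=1/\log n$, $s^2=\eta/t^2$ and $b_i=1$. Let $y_2\sim N(0,t)$ and $y_1=sy_2+\xi$ with $\xi\sim N(0,1/t)$, and let the other coordinates be independent and standard normal. Since $s\to0$, we may take $\epsilon=t/2$, and then $d\eta/(\epsilon s^2)=4t\to0$. Yet by (4) the log posterior ratio of the empty graph is
$$-\tfrac n2\log(1+\eta)+n\eta+o(n\eta)\to\infty.$$

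**Example 4.2 (many reversals).** Take $\lfloor n/2\rfloor$ independent pairs, each with variances $1$ and $4$ and covariance $1$, and one further standard normal coordinate if $n$ is odd. In $\mathcal D_0$, direct each edge from the second variable of the pair to the first. Let $b_i=1$.

Each reversed edge contributes a factor $2$ to (3). By (11) in the Appendix, reversing all the edges gives a log posterior ratio of $\lfloor n/2\rfloor\log2+o(n)$. A finite limit in Proposition 3.1 ii) therefore requires a restriction on $J(\mathcal D)$.

By (9), adding one more edge between two pairs changes this log ratio by only $o(n)$, and the new graph lies outside $[\mathcal D_0]$. So Proposition 3.3 fails for general shapes when $p$ is this large.

**Example 4.3 (unrestricted shapes).** Keep the distribution of Example 4.2. Let $b_i(\mathcal D_0)=2$, and let $b_i=1$ for every other graph, so that (C4) fails. Lowering both shapes in a pair from $2$ to $1$ multiplies the product of their $\varphi_i$ by $\sqrt{12}/\pi>1$. By (9) and (11), a graph obtained from $\mathcal D_0$ by adding one edge has log posterior ratio $\lfloor n/2\rfloor\log(\sqrt{12}/\pi)+o(n)\to\infty$.

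Finally, for fixed $n$ and $Y$, (2) shows that $m(Y|\mathcal D_0)\to0$ as $b_1(\mathcal D_0)\to0$. If this one shape decreases fast enough with $n$, then $\mathcal D_0$ loses to a graph having one more parent at node $1$ and $b_1=1$. Some lower bound on the shapes is thus necessary.

## 5. Discussion

The earlier proof compares each candidate parent set with the true one at the level of the data, which leads to separate cases. Here each node's contribution is compared with its own population value. An error proportional to the family size is affordable, because the graph prior charges more than that for the edges involved. Parent sets are then compared only at the population level, where one inequality suffices. Since the resulting bound decays geometrically in $h(\mathcal D)$, it can be summed. This also removes the cap on the number of edges in the strong consistency theorem of Cao et al. (2019, Theorem 4.3).

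The ingredients have precedents. Chi-squared bounds for residual sums of squares are standard, and are used for DAG selection by Lee et al. (2019). For nested parent sets, the population inequality is Proposition 5.2 of Cao et al. (2019). The quotient form of the compatible score is due to Geiger and Heckerman (2002). Lemma A.2 expresses the invariance of the standard imset (Studený, 2005), and our proof of it uses the characteristic imset coordinates and the terminal-node idea of Hemmecke, Lindner and Studený (2010). The main simplification lies in Lemma A.1 and the expansion (4).

The method depends on the strong edge penalty in Assumption 3. It does not cover penalties of order $\log p$, for which the cancellation between nested regressions has to be retained.

## Appendix

Throughout, $n$ is large, and the $O$ and $o$ terms are uniform over nodes and graphs. Condition (C2) implies $\lambda=o(n)$ and $\log(np)\le\lambda=o(n\eta)$. We use the variational form of the Schur complement,
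$$M_{i|A}=\min\{z^\top Mz:\ z_i=1,\ z_j=0\text{ for }j\notin A\cup\{i\}\}.\tag{5}$$

**Lemma A.1.** *Under (C1) and (C2), with probability at least $1-4/(n-1)$,*
$$\Big|\log\frac{T_{i|A}}{n\Sigma_{i|A}}\Big|\le15\,(|A|+1)\frac\lambda n\qquad\text{for all }i\in V,\ A\subseteq V\setminus\{i\}.\tag{6}$$

*Proof.* Fix $i$ and $A$, and put $w=|A|+1$ and $R=T_{i|A}/(n\Sigma_{i|A})$. Let $z$ attain the minimum in (5) for $\Sigma$. The standardized regression residual $e=Yz/\sqrt{\Sigma_{i|A}}$ is $N_n(0,I)$ and is independent of the columns of $Y$ indexed by $A$. Let $\Pi$ be the projection onto the orthogonal complement of those columns. The minimum in (5) for $Y^\top Y$ is then $\Sigma_{i|A}\|\Pi e\|^2$.

By (C1), $n^{-1/2}\Sigma\preceq U\preceq n^{1/2}\Sigma$. Apply (5) to $T=Y^\top Y+U$. Minimizing the two summands separately gives a lower bound, and evaluating at $z$ gives an upper bound:
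$$\|\Pi e\|^2+n^{-1/2}\le nR\le\|e\|^2+n^{1/2}.\tag{7}$$
The two squared norms are chi-squared, with $\max(n-|A|,0)$ and $n$ degrees of freedom.

We have $P(|\chi^2_m-m|>2\sqrt{mt}+2t)\le2e^{-t}$ for $t>0$ (Laurent and Massart, 2000, Lemma 1). Apply this to both norms with $t=w\log(np)$. At most $p^w$ pairs $(i,A)$ have a given $w$, so the total probability of failure is at most $\sum_{w\ge1}4n^{-w}=4/(n-1)$. Otherwise, with $r=\sqrt{\log(np)/n}\le1$,
$$|R-1|\le\frac{w+\sqrt n+2\sqrt{nt}+2t}n\le6wr.$$
If $R\ge1$, then $\log R\le R-1$. If $R<1$, then $R\ge n^{-3/2}$ by (7), and
$$\log\tfrac1R=R\log\tfrac1R+(1-R)\log\tfrac1R\le(1-R)\big(1+\tfrac32\log n\big).$$
Hence $|\log R|\le15wr\log n=15w\lambda/n$. □

**Lemma A.2.** *For every real function $g$ on the subsets of $V$, the sum $\sum_i\{g(fa_i)-g(pa_i)\}$ is constant on Markov equivalence classes.*

*Proof.* By Möbius inversion, it suffices to take $g(A)=\mathbf 1\{S\subseteq A\}$ for a fixed set $S$. The sum then counts the nodes $i\in S$ with $S\setminus\{i\}\subseteq pa_i$. By acyclicity there is at most one.

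Suppose that $\mathcal D$ has such a node $i$, and let $\mathcal D'\in[\mathcal D]$. Choose $j\in S$ having no $\mathcal D'$-child in $S$. If some other $k\in S$ were not adjacent to $j$, then neither $j$ nor $k$ would be $i$. So $j\to i\leftarrow k$ would be an immorality of $\mathcal D$, hence of $\mathcal D'$, contrary to the choice of $j$. Thus $S\setminus\{j\}\subseteq pa_j(\mathcal D')$, and by symmetry the two counts agree. □

Taking $g(A)=\log|T_A|$ shows that $\prod_iT_{i|pa_i}$ is constant on each class. Taking $g(A)=\max(|A|-m,0)$ shows the same for the number of families with more than $m$ elements, and hence for the largest family size.

*Proof of Proposition 3.1.* We work on the event (6).

We begin with the expansion (4). By (5), (C1) and the case $A=\emptyset$ of (6), for every $j$ and $A$,
$$n^{-1/4}\le U_{j|A}\le T_{j|A}\le T_{jj}\le n^2.$$
Each determinant in (2) is a product of $v_i$ such Schur complements. Moreover,
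$$\frac{n^{-b/2}}b\le\mathrm B(n/2,b/2)=\int_0^1u^{b/2-1}(1-u)^{n/2-1}\,du\le\frac2b,$$
because $(1-u)^{n/2-1}$ is at most $1$, and is at least $1/2$ on $[0,1/n]$. Since $1/n\le b_i\le cw_i$, we obtain
$$\log\psi_i=O(w_i\log n).\tag{8}$$
By (6) and (8), the logarithm of the $i$th factor of (1) is
$$-\frac n2\log\Sigma_{i|pa_i}+O(w_i\lambda).\tag{9}$$
In $m(Y|\mathcal D)/m(Y|\mathcal D_0)$ the factors outside $J(\mathcal D)$ cancel. For the others, (C4) gives
$$\sum_{i\in J(\mathcal D)}\{w_i(\mathcal D)+w_i(\mathcal D_0)\}\le2d\,|J(\mathcal D)|+h(\mathcal D)\le(2cd+1)\,h(\mathcal D).$$
The total error is therefore $O(d\lambda)h(\mathcal D)=o(n\eta)h(\mathcal D)$. The log prior ratio is $\{-n\eta+o(1)\}(|E|-|E_0|)$, and (4) follows.

For part i), let $\mathcal D\in\mathcal O$ and fix $i$. Write $A=pa_i(\mathcal D)$, $P=pa_i(\mathcal D_0)$ and $\ell=|P\setminus A|\le d$. Let $\beta$ be the true coefficient vector of node $i$, padded with zeros. The common ordering makes $\xi_i$ independent of $y_{A\cup P}$, so
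$$\Sigma_{i|A}=\Sigma_{i|P}+\min_{\mathrm{supp}(\gamma)\subseteq A}(\beta-\gamma)^\top\Sigma(\beta-\gamma)\ge\Sigma_{i|P}+\epsilon s^2\ell.$$
Using $\Sigma_{i|P}\le1/\epsilon$, (C3) and $8\eta\ell\le8\eta d\le1$, we get
$$\log\frac{\Sigma_{i|A}}{\Sigma_{i|P}}\ge\log(1+8\eta\ell)\ge4\eta\ell.$$
The first term of (4) is thus at most $-2n\eta|E_0\setminus E|$. Since $2|E_0\setminus E|+|E|-|E_0|=h(\mathcal D)$,
$$\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\le e^{-n\eta h(\mathcal D)/2}.\tag{10}$$
At most $p^{2h}$ graphs have $h(\mathcal D)=h$. The sum in i) is therefore at most $\sum_{h\ge1}(p^2e^{-n\eta/2})^h$, which tends to zero.

For part ii), integrating $(\log\Gamma)'(u)=\log u+O(1/u)$ gives
$$\log\mathrm B(n/2,b/2)=\log\Gamma(b/2)-\tfrac b2\log\tfrac n2+O\big((1+b)^2/n\big).$$
Insert this in (2), and use (6) to replace each Schur complement of $T$ by that of $n\Sigma$. For any DAG, the result is
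$$\log\psi_i=\log\varphi_i-\tfrac{v_i}2\log n+O(w_i^2\lambda/n).\tag{11}$$
Now let $\mathcal D\in[\mathcal D_0]$. By Lemma A.2, the products $\prod_iT_{i|pa_i}^{-n/2}$ cancel in the Bayes factor, and $w_i(\mathcal D)\le d$. The terms in $\log n$ cancel because $|E|=|E_0|$. Hence
$$\log\frac{m(Y|\mathcal D)}{m(Y|\mathcal D_0)}=\log C_{\mathcal D,\mathcal D_0}+O\big(|J(\mathcal D)|\,d^2\lambda/n\big).$$
The remainder is $O(d\lambda/(n\eta))=o(1)$. □

*Proof of Proposition 3.2.* Define
$$G(A)=\frac{|U_A|^{(\alpha+|A|)/2}}{|T_A|^{(n+\alpha+|A|)/2}}\prod_{j=1}^{|A|}\mathrm B\Big(\frac n2,\frac{\alpha+j}2\Big)^{-1}.$$
When $b_i=\alpha+w_i$, formula (2) gives $T_{i|pa_i}^{-n/2}\psi_i=G(fa_i)/G(pa_i)$. Lemma A.2 with $g=\log G$ proves i).

The graph prior $\{q/(1-q)\}^{|E|}$ is also constant on classes, so the posterior is too. Condition (C4) holds because $b_i$ depends only on $pa_i$. Part ii) now follows from Proposition 3.1 i). □

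*Proof of Proposition 3.3.* As in Zhou and Chang (2023), we use the following theorem of Chickering (2002). If every conditional independence encoded by $\mathcal D^*$ is also encoded by $\mathcal D_0$, then there is a sequence of DAGs from $\mathcal D_0$ to $\mathcal D^*$ in which each step adds one edge or reverses a covered edge. Steps of the second kind preserve the equivalence class.

Suppose first that the prior is compatible. Work on the event (6), which involves no ordering. Given $\mathcal D\notin[\mathcal D_0]$, let $\mathcal D^*=(V,E^*)$ be the support of the Cholesky factor of $\Sigma^{-1}$ in a parent ordering of $\mathcal D$. The proof of (10) uses $d$ and $s$ only as bounds, so it applies with $\mathcal D^*$ as the true graph:
$$\pi(\mathcal D|Y)\le e^{-n\eta|E\triangle E^*|/2}\,\pi(\mathcal D^*|Y).$$

By faithfulness, Chickering's sequence from $\mathcal D_0$ to $\mathcal D^*$ exists. The true distribution is Markov with respect to each of its members. The largest family size never decreases along the sequence, so it is at most $d$ throughout.

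A reversal leaves the posterior unchanged. An addition $j\to i$ leaves $\Sigma_{i|pa_i}$ unchanged, since $j$ is not a descendant of $i$. By (9), it multiplies the posterior by $e^{-n\eta+O(d\lambda)}\le e^{-n\eta/2}$. Therefore
$$\frac{\pi(\mathcal D|Y)}{\pi(\mathcal D_0|Y)}\le e^{-n\eta N/2},\qquad N=|E\triangle E^*|+|E^*|-|E_0|.$$
Here $N\ge1$ because $\mathcal D\notin[\mathcal D_0]$, which settles the compatible case.

For general shapes, compare with the compatible choice $b_i=w_i$. Only the factors $\psi_i$ change. Since $|E|\le|E_0|+N$, (8) shows that the log posterior ratio changes by $O((pd+N)\log n)$. This is $o(n\eta N)$ when $pd\log n=o(n\eta)$. □
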